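\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage{cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\vol}{vol}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\bf\Large On adiabatic invariance under presymplectic integration,\\[.4em]
with a Nekhoroshev theorem for moving resonances}

\vspace{1cm}
{\bf Abstract}
\end{center}

Symplectic integrators compute the energy of a conservative system accurately for times that are exponentially long in the inverse step size. Fran\c ca, Jordan and Vidal asserted that their presymplectic extension does the same for time-dependent Hamiltonians. We show that this fails in general, and we prove versions of it for slowly driven or weakly damped systems with any number of degrees of freedom. Consider a method of order $r$ with step size $h$, and a process of duration $1/\eps\le e^{c/h}$. If the frozen dynamics is ergodic, the mean energy error tends to zero with $h$ and $\eps$. If it is Anosov, the error is $\bigo(h^r+\eps^a)$ for some $a>0$. If it is integrable and quasiconvex with $n$ degrees of freedom, the error is $\bigo(\sqrt{h^r+\eps}\,\log^n(1/\eps))$, and the loss of half the order is unavoidable. Generic nondegenerate integrable systems obey a similar bound. The main tool is an extension of Nekhoroshev's theorem to systems whose resonances sweep through phase space. It shows that the actions of a nearly integrable system remain adiabatic invariants, for most initial conditions, even when the perturbation is exponentially larger than the rate of driving.

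\newpage
\tableofcontents
\newpage

\section{Introduction}

Backward error analysis explains the long-time behavior of symplectic integrators. A method of order $r$ and step size $h$ closely follows a shadow Hamiltonian, so the computed energy of an analytic conservative system stays within $\bigo(h^r)$ of its true value for times of order $e^{c/h}$ \cite{BG,ReichBEA,HLW}. This is far longer than the time for which the trajectory itself is accurate.

Fran\c ca, Jordan and Vidal \cite{FJV} proposed to carry this theory over to time-dependent Hamiltonians, with damped optimization dynamics and nonequilibrium statistical mechanics in view. They treat time as a coordinate with conjugate momentum $p_0$, apply a symplectic method to $p_0+H$, and call the result a \emph{presymplectic integrator}. Their Theorem~4.3 asserts that the computed value of $H$ stays within $\bigo(h^r)$ of the true one for exponentially long times. The argument shows that $p_0+H$ is nearly conserved and then identifies the computed $p_0$ with the exact one. However, $-p_0$ accumulates the work $\int\partial_tH\,dt$ along a trajectory, and the two trajectories separate. What one obtains is a balance between energy and work along the computed trajectory. The assertion itself fails for the damped harmonic oscillator (Section~\ref{sec:examples}). The underlying question therefore remains:
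\begin{center}
\emph{For which time-dependent systems does a presymplectic integrator \\ compute the right energy long after it has lost the trajectory?}
\end{center}

For this to happen, the work must be insensitive to the details of the motion. This points to slowly varying Hamiltonians $H(\eps t,q,p)$, whose energy is determined by \emph{adiabatic invariants}. These are the enclosed phase volume for ergodic systems and the actions for integrable ones. The classical averaging theorems \cite{Anosov60,Kasuga,Neishtadt,AKN} allow perturbations of size $\bigo(\eps)$. They cover the shadow system when $h^r=\bigo(\eps)$, that is, for times of order $h^{-r}$. An exponentially long simulation lies in the opposite regime, where the discretization error has time to build islands and resonances that the true system does not have. This leads to a question of pure dynamics:
\begin{center}
\emph{Does an adiabatic invariant survive a Hamiltonian perturbation \\ that is exponentially larger than the rate of driving?}
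\end{center}

We address both questions for the two classical families. For ergodic systems the invariant survives throughout the range of backward error analysis, and for Anosov systems we recover the accuracy $\bigo(h^r)$ proposed in \cite{FJV}. For integrable systems it survives for stretched exponential times under a generic condition, without which it can be lost in polynomial time.

The closest numerical results that we know concern adiabatic invariants attached to one fast frequency \cite{ReichAd}, where no resonance is crossed. Attracting tori of weakly dissipative integrable systems are studied in \cite{HL}. Modified energies give dissipation laws and decay estimates along the computed trajectory in \cite{MS,MJ,Orvieto}, and long-time energy errors of nonautonomous linear systems are examined in \cite{MO}. On the dynamical side, averaging for fully coupled hyperbolic systems is developed in \cite{Dolgopyat,Kifer}. We need a rate that is uniform over the numerical maps, and we give a direct proof. Nekhoroshev's theorem \cite{Nekhoroshev,LN,Poschel} has been extended to time-dependent perturbations of a fixed integrable Hamiltonian \cite{GZ,Bounemoura}. In our problem the integrable part itself changes by order one. Its resonances move and can carry trajectories with them, so stability for all initial conditions is false. Theorem~\ref{thm:moving} gives a replacement that, to our knowledge, is new.

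Section~\ref{sec:overview} states the results. Section~\ref{sec:shadow} reduces the numerical problem to adiabatic invariance. Sections~\ref{sec:ergodic} and~\ref{sec:integrable} treat ergodic and integrable systems. Section~\ref{sec:examples} gives solvable examples that limit possible improvements, and Section~\ref{sec:discussion} discusses what remains open. The results that we quote are stated in Appendix~\ref{app}.

\section{Overview of the main results}\label{sec:overview}

Let $\M$ be a connected real analytic manifold of dimension $n$, and write $z=(q,p)\in T^*\M$. Let $H(\tau,z)$ be real analytic for $\tau$ near $[0,1]$. We consider
\begin{equation}\label{system}
\dot z=X_H(\eps t,z),\qquad 0\le t\le 1/\eps ,
\end{equation}
where $X_H$ is the Hamiltonian vector field. The flow of $H(\tau,\cdot)$ at fixed $\tau$ is called the \emph{frozen flow}. A basic example is
\begin{equation}\label{CK}
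H=\tfrac12e^{-\tau}|p|^2+e^{\tau}f(q),
\end{equation}
which gives $\ddot q+\eps\dot q+\nabla f(q)=0$. Here $e^{-\tau}H$ is the mechanical energy.

\begin{definition}\label{def:integrator}
An analytic \emph{presymplectic integrator of order $r\ge1$} is a family of maps $\phi_{h,\eps,\tau}$, real analytic in $(h,\eps,\tau,z)$ near $\{0\}\times[0,1]^2\times T^*\M$, with two properties. Each map is exact symplectic, meaning that it preserves $\oint p\,dq$ on loops. Each map agrees up to $\bigo(h^{r+1})$ with the flow of \eqref{system} over a time $h$, started at slow time $\tau$.
\end{definition}

This includes the Euler, leapfrog and Suzuki--Yoshida methods of \cite{FJV}. Put $t_\ell=\ell h$, $\tau_\ell=\eps t_\ell$ and $z_{\ell+1}=\phi_{h,\eps,\tau_\ell}(z_\ell)$, with $z_0=z(0)$. The energy error is
\begin{equation}
\Delta=\max_{t_\ell\le1/\eps}\ \min\Big\{1,\ \big|\underbrace{H(\tau_\ell,z_\ell)}_{\text{computed}}-\underbrace{H(\tau_\ell,z(t_\ell))}_{\text{true}}\big|\Big\}.
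\end{equation}
We set $\Delta=1$ if either trajectory ceases to be defined. We work in two settings, each with an adiabatic invariant $J(\tau,z)$ and a range $G$ for its values.

In the first, $H$ is proper and bounded below, and
\begin{equation}
J(\tau,z)=\mathcal V(\tau,H(\tau,z)),\qquad \mathcal V(\tau,E)=\vol\{H(\tau,\cdot)\le E\}.
\end{equation}
The set $G\subset(0,\infty)$ is a compact interval, and the energy levels on which $J\in G$ contain no equilibrium. We call the system \emph{ergodic} if the frozen flow is ergodic on the level for almost every $(\tau,J)\in[0,1]\times G$. We call it \emph{Anosov} if all these levels are connected and carry Anosov flows. For instance, \eqref{CK} is Anosov at high energy on a compact manifold of negative curvature.

In the second setting the system is \emph{integrable}. There is an analytic family of exact symplectic action-angle coordinates $(I,\theta)$, defined near $G\times\T^n$ for a closed ball $G\subset\R^n$, in which $H=H_0(\tau,I)$. We put
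\[
J=I,\qquad \omega=\partial_IH_0,\qquad Q=\partial_I^2H_0 .
\]
We call the system \emph{quasiconvex} if $|u\cdot\omega|+|u\cdot Qu|>0$ on $[0,1]\times G$ for all $u\ne0$. We call it \emph{nonruled} if, near $[0,1]\times G$, the matrix $Q$ is invertible and no $H_0(\tau,\cdot)$ is constant on a line segment.\footnote{Invertibility of $Q$ is Kolmogorov's nondegeneracy condition. The absence of segments is generic by jet transversality: it suffices that the $2n+1$ equations $\partial_u^jH_0=0$, $1\le j\le2n+1$, have no solution in the $2n$-dimensional space of $(\tau,I,u)$ with $|u|=1$.}

In both settings $z_0$ is random. Its law has a bounded density, and $J(0,z_0)$ lies in a fixed compact subset of the interior of $G$.

\begin{theorem}\label{thm:main}
Fix the system, the initial law, and a presymplectic integrator of order $r$. There are constants $a,c,C>0$ such that the following holds for $h\le c$ and $e^{-c/h}\le\eps\le1/3$.
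\begin{enumerate}
\item[(a)] If the system is ergodic, then $\E\Delta\to0$ as $(h,\eps)\to(0,0)$ within this range.
\item[(b)] If it is Anosov, then $\E\Delta\le C(h^r+\eps^a)$.
\item[(c)] If it is integrable and quasiconvex, then $\E\Delta\le C\sqrt{h^r+\eps}\,\log^n(1/\eps)$.
\item[(d)] If it is integrable and nonruled, then $\E\Delta\le C(h^r+\eps)^a\log^{n^2}(1/\eps)$.
\end{enumerate}
\end{theorem}

The dynamical hypotheses concern only the true system. In (b), the error is $\bigo(h^r)$ for all durations between $h^{-r/a}$ and $e^{c/h}$. In (c), it is small for slow processes with $\log(1/\eps)\ll h^{-r/(2n)}$, which covers the whole exponential range if $r>2n$. The power $h^{r/2}$ is optimal. In this sense the energy of a chaotic system is easier to compute than that of an integrable one.

Parts (c) and (d) come from a deterministic statement that does not involve discretization. Let $H_0(\tau,I)$ and $P(\tau,I,\theta)$ be real analytic and bounded on a fixed complex neighborhood of $[0,1]\times G\times\T^n$, with $|P|\le\delta$. Let $\tau:[0,T]\to[0,1]$ be any Lipschitz function. A \emph{$\delta$-trajectory} is a right-continuous curve in $G\times\T^n$ that solves Hamilton's equations for $(H_0+P)(\tau(t),\cdot)$, apart from finitely many jumps of total size at most $\delta$.

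A \emph{$K$-subspace} of $\R^n$ is one spanned by integer vectors of length at most $K$. For any nonzero subspace $V$, with orthogonal projection $\pi_V$, define its twist by
\begin{equation}
\chi_V(\tau,I)=|\pi_V\omega|+\min_{u\in V,\ |u|=1}|u\cdot Qu| .
\end{equation}
For a quasiconvex system, $\chi_V$ has a positive lower bound independent of $V$. Proximity to resonance is measured by
\begin{equation}\label{nu}
\nu(\tau,I)=\min\Big\{1,\ \max_{k\in\Z^n,\ 0<|k|\le nK}\frac{K^2\delta}{|k\cdot\omega(\tau,I)|^2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:moving}
There are $c,C>0$, depending only on $H_0$ and the complex neighborhood, with the following property. Let $K\ge C$, $T\le e^{cK}$ and $0<m\le1$. If $\chi_V\ge m$ along a $\delta$-trajectory for every nonzero $K$-subspace $V$, then
\begin{equation}\label{moving}
|I(T)-I(0)|\le Cm^{-C}\bigg(\underbrace{K^n\sqrt\delta}_{\textnormal{oscillation}}
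+\underbrace{\int_0^T\nu(\tau(t),I(t))\,|\dot\tau(t)|\,dt}_{\textnormal{transport by resonances}}\bigg).
\end{equation}
\end{theorem}

For constant $\tau$ and quasiconvex $H_0$, this is Nekhoroshev's theorem with the exponent $1/(2n)$ of \cite{LN,Poschel}. In general it says that appreciable drift occurs only near a resonance, and that its speed is then bounded by a multiple of the driving speed $|\dot\tau|$, however small this is compared with $\delta$.

\section{Shadow Hamiltonians and adiabatic invariants}\label{sec:shadow}

From now on $c$ and $C$ denote positive constants that may change from line to line and do not depend on $h$ or $\eps$. Distances refer to a fixed Riemannian metric on phase space.

Apply Theorem~\ref{thm:bea} to the vector field $Y=\eps\partial_\tau+X_H$ and the map
\[
(\tau,z)\mapsto(\tau+\eps h,\phi_{h,\eps,\tau}(z)),
\]
on a large connected compact region. The hypotheses hold uniformly in $\eps$. By induction, each coefficient $Y_j$ is the leading term in the difference of two maps that both add $\eps h$ to $\tau$ and are exact symplectic in $z$. Hence $Y_j$ has no $\tau$-component, and the Lie derivative of $p\,dq$ along it is exact for each $\tau$. By Cartan's formula it is Hamiltonian. We obtain a shadow Hamiltonian $\tilde H(\tau,z)$ with
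\begin{equation}\label{shadow}
|\tilde H-H|\le Ch^r ,
\end{equation}
whose flow reproduces one numerical step up to $Che^{-h_0/h}$. Both bounds hold on a fixed complex neighborhood, so they also hold for any fixed number of derivatives.

On $[t_\ell,t_{\ell+1})$, let $w(t)$ be the trajectory of $\tilde H(\eps t,\cdot)$ that starts from $z_\ell$. If $\eps\ge e^{-h_0/(3h)}$ and $h$ is small, its jumps have total size at most
\begin{equation}\label{jumps}
C\eps^{-1}e^{-h_0/h}\le\eps .
\end{equation}
Let $t_*$ be the exit time of $J(\eps t,w(t))$ from $G$, or $1/\eps$ if that is smaller. Each numerical step preserves volume and is injective on the region under consideration, because it is $C^1$-close to the identity. Thus, for every measurable $F\ge0$,
\begin{equation}\label{liouville}
\E\big[F(w(t))\one_{t<t_*}\big]\le C\int_{J(\eps t,z)\in G}F(z)\,dz .
\end{equation}
This use of Liouville's theorem goes back to \cite{Anosov60,Kasuga}. Finally, put
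\begin{equation}
D=\sup_{t\le t_*}|J(\eps t,w(t))-J(0,z_0)| ,
\end{equation}
and let $D^0$ be the same quantity for the true trajectory. The energy is a Lipschitz function of $(\tau,J)$, and an exit from $G$ forces $D\ge c$. Therefore
\[
\Delta\le C(D+D^0).
\]
The exact flow also satisfies Definition~\ref{def:integrator}, so it suffices to prove the bounds of Theorem~\ref{thm:main} for $\E D$.

\section{Ergodic systems}\label{sec:ergodic}

\subsection{Averaging over windows}

Define $\tilde{\mathcal V}$ and $\tilde J$ using $\tilde H$ in place of $H$. Since the levels are regular, \eqref{shadow} gives $\tilde J=J+\bigo(h^r)$ in $C^2$ near them. By the coarea formula,
\begin{equation}
\tilde\psi\equiv\partial_\tau\tilde J=\partial_E\tilde{\mathcal V}\cdot\big(\partial_\tau\tilde H-\langle\partial_\tau\tilde H\rangle\big),
\end{equation}
where the brackets denote the Liouville average on a level of $\tilde H(\tau,\cdot)$. Thus $\tilde\psi$ has zero mean on each such level. Likewise, $\psi\equiv\partial_\tau J$ has zero mean on the levels of $H(\tau,\cdot)$.

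Between jumps, $\frac{d}{dt}\tilde J(\eps t,w(t))=\eps\tilde\psi(\eps t,w(t))$. Take $S\ge1$ with $\eps S$ small, and let $B_i$ be the average of $\tilde\psi(\eps t,w(t))$ over $[iS,(i+1)S]$. By \eqref{jumps},
\begin{equation}\label{windows}
\E D\le C(h^r+\eps S)+\eps S\sum_{(i+1)S\le1/\eps}\E\big[|B_i|\one_{iS<t_*}\big].
\end{equation}
We write $A_S$ for the average over time $S$ along a frozen flow.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $S$. As $(h,\eps)\to(0,0)$, Gronwall's inequality shows that $B_i-(A_S\psi)(\eps iS,w(iS))\to0$ uniformly, where $A_S$ refers to $H$. Apply \eqref{liouville} in \eqref{windows} and pass to the limit in the Riemann sum. This gives
\[
\limsup\E D\le C\int_0^1\!\!\int_{J(\tau,z)\in G}|A_S\psi|\,dz\,d\tau ,
\]
with $C$ independent of $S$. The right side tends to zero as $S\to\infty$, by the ergodic theorem and dominated convergence.
\end{proof}

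In a chaotic system, Gronwall's inequality controls only windows of logarithmic length. To prove (b) we use windows whose length is a power of $1/\eps$. This requires a uniform ergodic rate for the frozen shadow flows, and a way to compare ensembles of trajectories.

\subsection{A uniform ergodic rate}

Sharper rates are classical for a fixed Anosov flow. The following quantitative form of Hopf's argument makes the uniformity explicit.

\begin{lemma}\label{lem:hopf}
Let $g^s$ be a smooth volume-preserving Anosov flow on a compact connected manifold. If $F$ has zero mean and $\|F\|_{C^1}\le1$, then $\|A_SF\|_{L^2}\le CS^{-b}$ for $S\ge1$. The constants $b,C>0$ are uniform under small smooth perturbations of the flow and of its invariant volume.
\end{lemma}

\begin{proof}
For $0<\lambda\le1$ put $F^\pm=\lambda\int_0^\infty e^{-\lambda s}F\circ g^{\pm s}\,ds$. The derivative of $F^+$ along the flow is $\lambda(F^+-F)$. Together with exponential contraction, this shows that $F^+$ oscillates by at most $C\lambda$ on a local weak stable leaf. Similarly, $F^-$ oscillates by at most $C\lambda$ on a local strong unstable leaf.

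Take a product box as in Theorem~\ref{thm:anosov}. Up to $\bigo(\lambda)$, the functions $F^+$ and $F^-$ depend on different factors of the product. For independent random variables $X$ and $X'$ we have $\operatorname{Var}X\le\E(X-X')^2$. Hence, in $L^2$ of the box, $F^+$ is within $C(\|F^+-F^-\|_{L^2}+\lambda)$ of a constant. Cover the manifold by a fixed finite family of small balls, each inside a box, and compare these constants on the overlaps. Since the manifold is connected and $F^+$ has zero mean,
\begin{equation}\label{hopf}
\|F^+\|_{L^2}^2\le C\big(\|F^+-F^-\|_{L^2}^2+\lambda^2\big).
\end{equation}
Let $\mu$ be the spectral measure of $F$ for the unitary group induced by $g^s$. Then
\[
W(\lambda)\equiv\|F^+\|_{L^2}^2=\int\frac{\lambda^2\,d\mu(\xi)}{\lambda^2+\xi^2},\qquad
\|F^+-F^-\|_{L^2}^2=\int\frac{4\lambda^2\xi^2\,d\mu(\xi)}{(\lambda^2+\xi^2)^2}=2\lambda W'(\lambda).
\]
By \eqref{hopf}, the function $U=W+\lambda^2$ satisfies $U\le C\lambda U'$. Integrating gives $W(\lambda)\le C\lambda^{2b}$ for some $b>0$. Finally, the squared modulus of the multiplier of $A_S$ is at most $5/(1+S^2\xi^2)$, so $\|A_SF\|_{L^2}^2\le5W(1/S)$.
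\end{proof}

\subsection{Comparing driven and frozen ensembles}

Put $N=\lfloor\eps^{-1/8}\rfloor$, $\bar h=h\lfloor1/h\rfloor\in[\frac12,1]$ and $S=N\bar h$. We may assume that $N$ is large, since otherwise (b) is trivial. Consider a window starting at slow time $\tau_0$. Let $g$ be the time-$\bar h$ map of $\tilde H(\tau_0,\cdot)$, and let $g_0,\dots,g_{N-1}$ be the numerical maps over the successive intervals of length $\bar h$. By Section~\ref{sec:shadow}, $g$ is uniformly bounded in $C^2$ and
\begin{equation}\label{close}
\|g_j-g\|_{C^1}\le C\eps N\le CN^{-7}.
\end{equation}
Let $\mathcal B=\{J(\tau_0,\cdot)\in G\}$. Let $\mathcal B'$ be a band of levels of $\tilde H(\tau_0,\cdot)$ that contains a fixed small neighborhood of $\mathcal B$. For small $h$, the frozen shadow flows on these levels are uniformly Anosov.

The next lemma is in the spirit of the shadowing and volume lemmas of hyperbolic dynamics \cite{BR}.

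\begin{lemma}\label{lem:compare}
Let $B(z)$ be the average of $\tilde\psi$ along the numerical trajectory that starts the window at $z$. Then
\[
\int_{\mathcal B}|B|\,dz\le C\int_{\mathcal B'}|A_S\tilde\psi(\tau_0,\cdot)|\,dz+CN^{-5},
\]
where $A_S$ refers to the flow of $\tilde H(\tau_0,\cdot)$.
\end{lemma}

\begin{proof}
\emph{The linear problem.} Let $E^c$ be the symplectic complement of the sum $E^s\oplus E^u$ of the strong stable and unstable bundles. It is a two-dimensional invariant complement to that sum. Since $Dg$ preserves $X_{\tilde H}$ and $d\tilde H$, it acts on $E^c$ by bounded shears. Hence $\|Dg^j|_{E^c}\|\le C(1+|j|)$.

Fix an orbit $x_j=g^jx$, $0\le j\le N$, and use exponential charts at its points. On sequences $v=(v_0,\dots,v_N)$, with the maximum norm, put $(Lv)_j=v_{j+1}-Dg(x_j)v_j$. A right inverse of $L$ is
\[
(Rd)_j=\sum_{i<j}Dg^{j-i-1}\pi^{cs}d_i-\sum_{i\ge j}Dg^{j-i-1}\pi^ud_i ,\qquad \|R\|\le CN^2 ,
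\]
where $\pi^{cs}$ and $\pi^u$ are the projections onto $E^c\oplus E^s$ and $E^u$.

\emph{A correspondence between orbits.} In these charts, put
\[
(\mathcal Nv)_j=v_{j+1}-g(v_j),\qquad(\mathcal N'v)_j=v_{j+1}-g_j(v_j).
\]
Their zeros are the frozen and the numerical orbits, respectively. Define $\Theta=\mathrm{id}+R(\mathcal N-L)$ and $\Theta'=\mathrm{id}+R(\mathcal N'-L)$, so that $L\Theta=\mathcal N$ and $L\Theta'=\mathcal N'$. Let $\varrho=N^{-4}$. On the ball of radius $10\varrho$, Taylor's formula and \eqref{close} give
\[
\|D\Theta-\mathrm{id}\|+\|D\Theta'-\mathrm{id}\|\le CN^{-2},\qquad\|\Theta'-\Theta\|\le CN^{-5},\qquad\Theta(0)=0 .
\]
Thus $\Xi=\Theta^{-1}\circ\Theta'$ is defined and injective on the ball of radius $2\varrho$. It moves points by at most $C_1N^{-5}$ and satisfies $\mathcal N\circ\Xi=\mathcal N'$. The sequence space has dimension $2n(N+1)$, so $\det D\Xi=1+\bigo(1/N)$.

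The maps $v\mapsto(v_0,\mathcal N'v)$ and $v\mapsto(v_0,\mathcal Nv)$ are triangular with unit Jacobian. Use them as coordinates on the source and the target of $\Xi$. Then $\Xi$ fixes the second component. Setting that component to zero, we see that $\Xi$ sends numerical orbits injectively to frozen orbits, and that the induced map of initial points has Jacobian $1+\bigo(1/N)$ in the chart.

\emph{Covering.} The construction works, with the same constants, for all lengths up to $N$. It follows by induction on the length that every numerical orbit from $\mathcal B$ is within $C_1N^{-5}$ of a frozen orbit. Indeed, one more step increases the distance to at most $CN^{-5}\le\varrho$, and applying $\Xi$ restores the bound.

In an intermediate band between $\mathcal B$ and $\mathcal B'$, choose a maximal set of points that is $\varrho$-separated for $d_N(x,y)=\max_{j\le N}d(g^jx,g^jy)$. Assign each numerical orbit to one of these centers whose orbit stays within $2\varrho$ of it. The corresponding $\Xi$ sends its initial point into the $d_N$-ball of radius $3\varrho$ about that center.

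These balls have bounded overlap. To see this, construct $\Theta$ along the orbit of a point $y$. It sends the orbits of the centers within $3\varrho$ of $y$ to $\varrho/2$-separated points in a ball of radius $4\varrho$ in $\ker L$. This normed space has dimension $2n$, so there are at most $17^{2n}$ such centers.

The averages of $\tilde\psi$ along corresponding trajectories differ by at most $CN^{-5}$. Changing variables for each center and summing proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Apply Lemma~\ref{lem:hopf} on each level in $\mathcal B'$. By Lemma~\ref{lem:compare} and \eqref{liouville}, every expectation in the sum in \eqref{windows} is at most $C(N^{-b}+N^{-5})$. Hence $\E D\le C(h^r+\eps N+N^{-b}+N^{-5})\le C(h^r+\eps^a)$.
\end{proof}

\section{Integrable systems and moving resonances}\label{sec:integrable}

We first prove Theorem~\ref{thm:moving}. The normal form and the choice of resonance zones are those of P\"oschel \cite{Poschel}, and confinement by the energy is standard in Nekhoroshev theory. Two further observations handle the driving. Confinement to a ball of radius $\rho$ persists while $\tau$ varies by an amount proportional to $\rho$. Also, by Minkowski's theorem, $\nu$ is bounded below near a resonance of any multiplicity.

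Constants $C$ are now independent of $m$, $K$ and $\delta$, and $C_m$ denotes a quantity of the form $Cm^{-C}$. Let $c_0,C_0$ be the constants of Theorem~\ref{thm:poschel} for $n+1$ degrees of freedom. Assume that $K\ge C_0$ and $T\le e^{c_0K}$. Put $\kappa=c_1m$, with $c_1$ a sufficiently small constant.

\subsection{Confinement near one resonance}

\begin{lemma}\label{lem:step}
Consider a $\delta$-trajectory as in Theorem~\ref{thm:moving}, and let $\tau_0,I_0,\omega_0$ be the values of $\tau,I,\omega$ at time $t_0$. Let $V$ be a $K$-subspace, possibly zero. Suppose that
\begin{equation}\label{stephyp}
\frac{\sqrt\delta}{\kappa}\le\rho\le\kappa,\qquad|\pi_V\omega_0|\le\kappa\rho,\qquad
|k\cdot\omega_0|\ge C_0K\rho\quad(k\in\Z^n\setminus V,\ |k|\le K).
\end{equation}
Then, as long as $\int_{t_0}^t|\dot\tau|\le\kappa\rho$, the displacement $\xi=I(t)-I_0$ satisfies
\begin{equation}\label{stepconc}
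|\xi|\le\rho/10,\qquad|\xi-\pi_V\xi|\le C\delta/\rho .
\end{equation}
\end{lemma}

\begin{proof}
\emph{Approximate integrals of the frozen flows.} Regard $\tau$ as an additional action, with a dummy angle $\vartheta$. Put $y=(I,\tau)$, $x=(\theta,\vartheta)$ and
\[
N_0(y)=H_0(\tau,I)-H_0(\tau,I_0).
\]
The frequency of $N_0$ at $y_0=(I_0,\tau_0)$ is $(\omega_0,0)$. Thus Theorem~\ref{thm:poschel} applies with the lattice $(V\cap\Z^n)\times\Z$, and gives $(N_0+P)\circ\Psi=N_0+Z+R$.

The map $\Psi$ moves $y$ by at most $C_0\delta/\rho<\rho/12$. Its real image is therefore relatively open and closed in the connected set $\{|y-y_0|<\rho/4\}\times\T^{n+1}$, and so contains it. The preimages satisfy $|y-y_0|\le\rho/3$. In the variables $((y-y_0)/\rho,x)$, the components of $\Psi$ have bounded imaginary parts on a fixed complex domain. Hence $D\Psi$ is bounded at these real points. Since $D\Psi$ is symplectic, so is its inverse, with the same bound.

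For $u\in V^\perp$, let $b_u$ be the supremum of $|u\cdot(I\circ\Psi-I)|$ on the complex domain. Let $F_u(\tau,I,\theta)$ be the average over $\vartheta$ of $u\cdot I\circ\Psi^{-1}$. We have $b_u\le C|u|\delta/\rho$. Cauchy's estimates give, for $|y-y_0|<\rho/4$,
\begin{equation}\label{integrals}
\begin{gathered}
|F_u-u\cdot I|+\rho|\partial_\tau F_u|\le Cb_u,\qquad|\nabla_{I,\theta}F_u|\le C|u|,\\
|\{F_u,H_0+P\}|\le C|u|\delta e^{-c_0K}.
\end{gathered}
\end{equation}
The last bracket is taken in $(I,\theta)$. Its bound holds because $u\cdot I$ commutes with $N_0+Z$, and because the $(\tau,\vartheta)$ part of the extended bracket is a $\vartheta$-derivative and averages to zero.

One direction enjoys a better estimate. We have $N_0\circ\Psi-N_0=Z+R-P\circ\Psi=\bigo(\delta)$, and $\nabla N_0=(\omega_0,0)+\bigo(\rho)$. Hence $\omega_0\cdot(I\circ\Psi-I)=\bigo(\delta)$. Since $|\pi_V\omega_0|\le\rho$, it follows that
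\begin{equation}\label{better}
b_{\bar u}\le C\delta\qquad\text{for }\bar u=\omega_0-\pi_V\omega_0 .
\end{equation}

\emph{Motion transverse to $V$.} Follow the trajectory up to and including the first time at which $|\xi|\ge\rho/10$, if there is one. Jumps have size at most $\delta$, so the trajectory remains where \eqref{integrals} holds. For a unit vector $u\in V^\perp$, the driving changes $F_u$ by at most $C(\delta/\rho^2)\kappa\rho$. The bracket and the jumps each change it by at most $C\delta$. This proves the second bound in \eqref{stepconc} up to that time. If $V=0$, it gives $|\xi|\le C\kappa^2\rho<\rho/10$, and we are done.

\emph{Motion along $V$.} If $V\ne0$, consider
\[
\mathcal G=N_0+P-F_{\bar u}+\bar u\cdot I_0 .
\]
Write $Q_0=Q(\tau_0,I_0)$. By Taylor's formula, \eqref{stephyp} and \eqref{better},
\[
\mathcal G=\tfrac12\xi\cdot Q_0\xi+\bigo(\kappa\rho^2),\qquad|\partial_\tau\mathcal G|\le C(|\xi|+\delta/\rho)\le C\rho .
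\]
The driving changes $\mathcal G$ by at most $C\kappa\rho^2$, while the bracket and the jumps change it by at most $C\delta$. Therefore $|\xi\cdot Q_0\xi|\le C\kappa\rho^2$.

On the other hand, $\chi_V\ge m$ and $|\pi_V\omega_0|\le m/2$ imply $|v\cdot Q_0v|\ge\frac m2|v|^2$ for $v\in V$. Since $|\xi-\pi_V\xi|\le C\kappa^2\rho$, the inequality $|\xi|\ge\rho/10$ would give
\[
|\xi\cdot Q_0\xi|\ge m\rho^2/400-C\kappa^2\rho^2 .
\]
These two bounds are incompatible when $c_1$ is small.
\end{proof}

\subsection{Passing through all resonances}

\begin{proof}[Proof of Theorem~\ref{thm:moving}]
Put $A=2+C_0/\kappa$. We may assume that $(AK)^n\sqrt\delta\le\kappa^2$, since otherwise \eqref{moving} follows from the boundedness of $G$. For a $K$-subspace $V$ of dimension $d$, let $|V|\in[1,K^d]$ be the covolume of $V\cap\Z^n$, with $|0|=1$. Define
\[
w_V=\frac{(AK)^d\sqrt\delta}{|V|},\qquad\text{so that}\qquad\sqrt\delta\le w_V\le(AK)^n\sqrt\delta .
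\]

At a time $t_0$, choose $V$ of maximal dimension with $|\pi_V\omega_0|\le w_V$. Let $k\in\Z^n\setminus V$ have length at most $K$, and put $k'=k-\pi_Vk$ and $V'=V+\R k$. Since $|V'|\le|V||k'|$, maximality gives
\[
\frac{AKw_V}{|k'|}\le w_{V'}<|\pi_{V'}\omega_0|\le w_V+\frac{|k'\cdot\omega_0|}{|k'|}.
\]
Consequently $|k\cdot\omega_0|\ge(A-2)Kw_V=C_0Kw_V/\kappa$. Thus \eqref{stephyp} holds with
\[
\rho=\frac{w_V}{\kappa}\quad\text{if }V\ne0,\qquad
\rho=\min\Big\{\kappa,\ \min_{0<|k|\le K}\frac{|k\cdot\omega_0|}{C_0K}\Big\}\quad\text{if }V=0 .
\]
Follow the trajectory until the variation of $\tau$ reaches $\kappa\rho$, and then choose $V$ and $\rho$ again. Since $\kappa\rho\ge\sqrt\delta$, this divides $[0,T]$ into finitely many stages, all complete except possibly the last. During a stage, $|\omega-\omega_0|\le C\rho$. We claim that the displacement in each complete stage satisfies
\begin{equation}\label{stage}
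|\xi|\le C_m\int_{\text{stage}}\nu\,|\dot\tau|\,dt .
\end{equation}

Suppose first that $V=0$. There is a vector $k$ with $0<|k|\le K$ and $|k\cdot\omega|\le CK\rho/\kappa$ throughout the stage. If $\rho<\kappa$ we take the minimizing vector, and otherwise a coordinate vector. Hence $\nu\ge\delta/(C_m\rho^2)$. Since $|\xi|\le C\delta/\rho$ by Lemma~\ref{lem:step}, we obtain \eqref{stage}.

Suppose now that $V$ has dimension $d\ge1$, and fix a time in the stage. Choose an orthonormal basis of $V$ such that $\pi_V\omega$ is a multiple of the first vector. The closed box with half-sides $|V|K^{1-d},K,\dots,K$ has volume $2^d|V|$. By Minkowski's convex body theorem it contains a nonzero $k\in V\cap\Z^n$. Then $|k|\le nK$ and
\[
|k\cdot\omega|\le|V|K^{1-d}\,|\pi_V\omega|\le C|V|K^{1-d}\rho\le C_mK\sqrt\delta .
\]
Hence $\nu\ge1/C_m$ throughout the stage. Since $|\xi|\le\rho/10$, we again obtain \eqref{stage}.

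In the last stage, Lemma~\ref{lem:step} bounds the displacement by $C\delta/\rho\le C\sqrt\delta$ if $V=0$, and by $\rho\le C_mK^n\sqrt\delta$ otherwise. Summing over the stages proves \eqref{moving}.
\end{proof}

\subsection{Averaging over initial conditions}

In both (c) and (d), $u\cdot\omega$ and its $I$-gradient $Qu$ never vanish together for a unit vector $u$. By compactness and the implicit function theorem,
\[
\vol\{I\in G:|u\cdot\omega(\tau,I)|\le s\}\le Cs
\]
uniformly in $u$ and $\tau$. Integrating this distribution function, we see that each $k$ in \eqref{nu} contributes at most $CK\sqrt\delta/|k|$ to the integral of $\nu$. Summing over $k$, and noting that only $k=\pm1$ matter when $n=1$, we get
\begin{equation}\label{nuint}
\int_G\nu(\tau,I)\,dI\le CK^n\sqrt\delta .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
The action-angle transformations are exact symplectic, so their dependence on $\tau$ adds a single-valued analytic term of size $\bigo(\eps)$ to the Hamiltonian. By \eqref{shadow} and \eqref{jumps}, the curve $w$ is therefore a $\delta$-trajectory up to time $t_*$, in a slightly larger ball, with
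\[
\delta=C(h^r+\eps).
\]
Take $K=C\log(1/\eps)$, so that $1/\eps\le e^{c_0K}$. Theorem~\ref{thm:moving} applies with a fixed $m$ on every interval $[0,t]\subset[0,t_*]$. By \eqref{liouville} and \eqref{nuint},
\[
\E D\le CK^n\sqrt\delta+C\eps\int_0^{1/\eps}\E\big[\nu(\eps t,I(t))\one_{t<t_*}\big]\,dt\le CK^n\sqrt\delta .\qedhere
\]
\end{proof}

Without quasiconvexity the twist may vanish somewhere, but most trajectories never come near those points.

\begin{lemma}\label{lem:generic}
For a nonruled system there are $b,C>0$ such that, for every subspace $V\ne0$ and every $0<m\le1$,
\[
\vol\Big\{I\in G:\min_{\tau\in[0,1]}\chi_V(\tau,I)\le2m\Big\}\le Cm^b .
\]
\end{lemma}

\begin{proof}
The functions $\chi_V$ are uniformly Lipschitz. If $I$ belongs to the set above, then $\chi_V(\cdot,I)\le3m$ on a $\tau$-interval of length $cm$. It thus suffices to show that $\{(\tau,I):\chi_V\le3m\}$ has volume at most $Cm^{1+b}$.

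If $\dim V\ge2$, the invertibility of $Q$ bounds the volume of $\{|\pi_V\omega|\le3m\}$ by $Cm^2$. Now let $V=\R u$. The set $\Sigma=\{(\tau,I):u\cdot\omega=0\}$ is a regular analytic hypersurface. The function $u\cdot Qu$ cannot vanish on an open piece of $\Sigma$. Otherwise the constant vector field $(0,u)$ would be tangent to that piece, and $\Sigma$ would contain a segment along which $H_0(\tau,\cdot)$ is constant.

Near a point of $\Sigma$, use $s=u\cdot\omega$ as one of the coordinates. Either $u\cdot Qu$ is nonzero at that point, or, by analyticity, it has a nonzero derivative of some order $j\ge1$ in a direction of constant $s$. This persists at nearby points and for nearby $u$. In the second case, the one-dimensional sublevel estimate and Fubini's theorem bound the local volume of $\{|s|\le3m,\ |u\cdot Qu|\le3m\}$ by $Cm^{1+1/j}$. In the first case that set is locally empty for small $m$. Compactness in $(u,\tau,I)$ completes the proof.
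\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Keep $\delta$ and $K$ as in (c), and let $m\ge C\delta$. There are at most $CK^{n^2}$ different $K$-subspaces. By Lemma~\ref{lem:generic}, outside an event of probability $CK^{n^2}m^b$, all nonzero ones satisfy $\chi_V(\tau,I(0))\ge2m$ for every $\tau$. Then $\chi_V\ge m$ wherever $|I-I(0)|\le2cm$.

Stop the trajectory also when $|I-I(0)|$ first reaches or exceeds $cm$. As in (c), the largest displacement up to this time has expectation at most $C_mK^n\sqrt\delta$. By Markov's inequality, the additional stop has probability at most $C_mK^n\sqrt\delta$, with a larger $C_m$. Since $D$ is bounded,
\[
\E D\le CK^{n^2}\big(m^b+m^{-C}\sqrt\delta\big).
\]
Taking $m$ to be a sufficiently small positive power of $\delta$ proves (d).
\end{proof}

Two remarks are in order:
\begin{itemize}
\item The proof of (c) applies to any nearly integrable system $H_0+P$ with $H_0$ quasiconvex. If $0<\alpha<1/(2n)$, then any process with $\int|\dot\tau|\le1$ and duration at most $\exp(c\delta^{-\alpha})$ changes the actions by at most $C\delta^{1/2-n\alpha}$ in the mean.
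\item Symplecticity was used twice. It supplies the shadow Hamiltonian, which prevents drift away from resonances. It also supplies \eqref{liouville}, which prevents an ensemble from accumulating in them.
\end{itemize}

\section{Exactly solvable examples}\label{sec:examples}

\subsection{The damped oscillator}

We first show that the error need not vanish with $h$ at a fixed rate of driving. Consider
\[
H=\tfrac12e^{-\gamma t}p^2+\tfrac12e^{\gamma t}q^2,\qquad 0<\gamma<2,
\]
with $q(0)\ne0$ and $p(0)=0$. This is the first test problem of \cite[Section~7.1]{FJV}. In the variables $x=e^{\gamma t/2}q$ and $y=e^{-\gamma t/2}p$ we have $H=\frac12(x^2+y^2)$, and the motion is a linear oscillation of frequency $\varpi=\sqrt{1-\gamma^2/4}$ that conserves $x^2+y^2+\gamma xy$. Thus $H$ varies sinusoidally, with frequency $2\varpi$, between the values $H(0)/(1\pm\gamma/2)$.

In these variables the presymplectic leapfrog method of \cite[Section~6.1]{FJV} reads
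\[
\bar y=y-\tfrac h2x,\qquad x'=e^{\gamma h/2}x+h\cosh(\gamma h/2)\,\bar y,\qquad y'=e^{-\gamma h/2}\bar y-\tfrac h2x' .
\]
Its matrix has determinant one and trace $(2-h^2)\cosh(\gamma h/2)$. Writing the trace as $2\cos(h\varpi_h)$ gives
\[
\varpi_h=\varpi+\frac{1+\gamma^2}{24\varpi}h^2+\bigo(h^4).
\]
The $\ell$th power of the matrix is $\cos(\varpi_ht_\ell)+\sin(\varpi_ht_\ell)B_h$, where $B_h$ converges as $h\to0$ to the corresponding matrix of the exact flow. The two energy oscillations are therefore in opposite phase near $t=\pi/(2(\varpi_h-\varpi))$, and their largest difference there tends to $\gamma H(0)/\varpi^2$. For all small $h$ we conclude that
\[
\max_{t_\ell\le40h^{-2}}|H(t_\ell,z_\ell)-H(t_\ell,z(t_\ell))|\ge\gamma H(0).
\]
The experiments in \cite{FJV} end long before this time.

\subsection{Capture into resonance}

In the next two examples the phase space is $T^*\T^2$, and the integrator is the exact flow of $H-\delta\cos\theta_1$ with $\delta=h^r$. This choice is artificial, but it satisfies Definition~\ref{def:integrator}, so it limits any theorem about all presymplectic integrators.

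Let $H=\frac12|I|^2-\tau I_1$, with $z_0$ uniform on $\{|I|\le1\}\times\T^2$. The true actions are constant. For the integrator, $y=I_1-\eps t$ satisfies $\dot\theta_1=y$ and $\dot y=-\delta\sin\theta_1-\eps$. Hence
\[
\tfrac12y^2+\delta(1-\cos\theta_1)+\eps\theta_1
\]
is conserved, with $\theta_1$ lifted to $\R$. Suppose that $\eps\le\delta/10$, $|\theta_1(0)|\le\frac12$ and $|I_1(0)|\le\sqrt\delta$. The conserved quantity is then less than $\delta$, so $\theta_1$ never reaches $\pm\pi$ and $|y|\le2\sqrt\delta$. The resonance carries $I_1$ from near $0$ to near $1$, and the final energy error is $\frac12+o(1)$. These initial conditions have probability at least $c\sqrt\delta$. Thus
\[
\E\Delta\ge c\,h^{r/2}\qquad\text{for all }\eps\le h^r/10 .
\]
Theorem~\ref{thm:main}(c) is therefore sharp in this range up to its logarithmic factor, and it cannot hold for every initial condition.

\subsection{A ruled resonance}

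Let $H=I_1(I_2-\tau)$, with uniform initial angles and $I_2\in[\frac14,\frac34]$. Here $Q$ is invertible, but $H$ is constant on the line $I_2=\tau$. For the integrator, $I_2$ is constant and
\[
\theta_1(t)=\theta_*-\tfrac\eps2(t-I_2/\eps)^2,\qquad\dot I_1=-\delta\sin\theta_1 ,
\]
where $\theta_*$ is uniformly distributed modulo $2\pi$. The Fresnel integral shows that the total change of $I_1$ is
\[
-\delta\sqrt{2\pi/\eps}\,\sin(\theta_*-\pi/4)+\bigo(\delta).
\]
The final energy error is $1-I_2+o(1)$ times its modulus. Hence $\E\Delta\ge c$ already for the duration $1/\eps=h^{-2r}$, and the condition on segments in Theorem~\ref{thm:main}(d) cannot be dropped.

\section{Discussion}\label{sec:discussion}

A shadow Hamiltonian does not by itself determine the energy of a nonconservative system. An adiabatic invariant does, and we have shown that presymplectic integrators preserve the classical invariants far beyond the time $h^{-r}$ covered by ordinary averaging. The accuracy proposed in \cite{FJV} holds in the mean for slowly driven Anosov systems. For quasiconvex integrable systems the correct power is $h^{r/2}$, because resonances created by the discretization can capture a fraction of that size of all trajectories.

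Several questions remain. We do not know whether the logarithmic factor in Theorem~\ref{thm:main}(c) can be removed for long processes, or whether Arnold diffusion makes the duration $e^{c/h}$ unattainable for integrable systems of high dimension. We have not optimized the exponents in (b) and (d). Finally, our results do not cover separatrix crossings of the true system, or mixed phase spaces in which regular and chaotic regions both have substantial volume. In those cases one should probably compare the distributions of the true and computed energies.

\appendix

\section{Background results}\label{app}

We state the three results that are used without proof. The first is the basic estimate of backward error analysis. Its coefficients are independent of coordinates, so on a manifold it is applied in finitely many analytic charts.

\begin{theorem}[{see \cite{BG,ReichBEA} and \cite[Section~IX.7]{HLW}}]\label{thm:bea}
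Let $Y$ be a real analytic vector field and $\Phi_h$ an integrator of order $r$, jointly analytic in $h$ and the state. Suppose that both are bounded on a complex neighborhood of a compact set, for $h$ in a complex disc. Define $Y_j$ recursively by
\[
\Phi_h-\exp\big(h(Y+hY_1+\dots+h^{j-1}Y_{j-1})\big)=h^{j+1}Y_j+\bigo(h^{j+2}).
\]
For small $h>0$, a truncation $\tilde Y$ of this series satisfies
\[
|\tilde Y-Y|\le Ch^r,\qquad|\Phi_h-\exp(h\tilde Y)|\le Che^{-h_0/h}
\]
on a smaller complex neighborhood. The constants $C,h_0>0$ depend only on $r$, the domains and the bounds.
\end{theorem}

The second is the Normal Form Lemma of \cite{Poschel}, specialized to a ball and expressed in supremum norms.

\begin{theorem}[see \cite{Poschel}]\label{thm:poschel}
Given $d$, $M$ and $\sigma>0$, there are $c_0>0$ and $C_0\ge1$ with the following property. Let $N_0(y)$ and $P(y,x)$ be real analytic for $|y-y_0|<\rho$ and $|\operatorname{Im}x|<\sigma$, where $y_0\in\R^d$ and $x$ consists of $d$ angles. Assume that $\|\partial^2N_0\|\le M$ and $|P|\le\delta\le c_0\rho^2$. Let $\Lambda\subset\Z^d$ be a sublattice, let $K\ge C_0$, and suppose that
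\[
|k\cdot\nabla N_0(y_0)|\ge C_0K\rho\qquad(k\in\Z^d\setminus\Lambda,\ |k|\le K).
\]
Then there is a real analytic symplectic embedding $\Psi$ of $\{|y-y_0|<\rho/2,\ |\operatorname{Im}x|<\sigma/12\}$ into the original domain such that $(N_0+P)\circ\Psi=N_0+Z+R$. The function $Z$ has only Fourier modes in $\Lambda$, and
\[
|Z|\le C_0\delta,\qquad|R|\le C_0\delta e^{-c_0K},\qquad|y\circ\Psi-y|\le C_0\delta/\rho .
\]
\end{theorem}

The third combines the openness of hyperbolicity, local product structure and absolute continuity.

\begin{theorem}[see \cite{Anosov67,FH}]\label{thm:anosov}
On a compact manifold, the Anosov property is open, with locally uniform hyperbolicity constants and angles. For a smooth volume-preserving Anosov flow, every sufficiently small ball lies in a box homeomorphic to a product $U\times W$. The sets $\{u\}\times W$ are pieces of weak stable leaves, and the sets $U\times\{w\}$ are pieces of strong unstable leaves, all of bounded intrinsic diameter. In the box, volume is within a bounded factor of a product measure. The radius and the bounds are uniform under small smooth perturbations of the flow and its invariant volume.
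\end{theorem}

\end{document}
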